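# Irreducible Ambiguity of Distorted Utility under Optimally Chosen Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment-based robust models bracket a distorted utility between its best and worst cases. We ask how narrow this bracket can be when $n$ moment functions are chosen freely in advance and the width is measured at the least favorable moment values. For a continuous, nondecreasing, nonconstant utility with compact range, we bound the optimal width by an explicit modulus of the distortion. The bound is tight within a factor $O(\log^{5/2}n)$ for every Hölder continuous distortion. Every nonidentity distortion leaves a width of order at least $n^{-3/2}$, and this order is attained under a density of bounded variation. Every exponent in $(1,3/2]$ occurs among bounded densities, while an atom forces the order $1/n$. We also treat a given mean and variance, with a nondecreasing Lipschitz utility and a distortion consisting of a density of bounded variation and finitely many atoms. There the only rates are $0$, $n^{-3/2}$ and $1/n$, and we determine which applies.

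## 1. Introduction

A planner who knows a few expectations of a load or a loss $X$ can only bracket a tail-sensitive criterion. Li, Peng, Shao, and Teo (2026) study the two ends of this bracket,

$$\inf_{X\in\mathcal P}\ \text{and}\ \sup_{X\in\mathcal P}\quad M_{U,\varphi}(X):=\int_0^1U\big(F_X^{-1}(u)\big)\,\mathrm d\varphi(u),\tag{1}$$

where $M_{U,\varphi}$ is the distorted utility (DU) and $\mathcal P$ is a moment set. They derive optimality conditions under a known mean and variance, extend them to the first $n$ moments, and observe that other moment equalities can be handled in the same way.

This paper determines how far such extensions can tighten the bracket. We allow any $n$ functions whose expectations the planner might record, including powers, bin counts and partial moments. For expected utility the question is trivial, because the single moment $\mathbb E\,U(X)$ closes the bracket. A distortion makes the criterion nonlinear in the law, and the answer then depends on the fine structure of $\varphi$.

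**Literature review.** Three streams are relevant. The first evaluates (1) on a prescribed ambiguity set. It runs from Scarf (1958) through Li (2018), Cornilly et al. (2018) and Pesenti et al. (2025) to Li et al. (2026) and Gao et al. (2026).

The second asks what moments reveal. On a bounded interval, $n$ power moments determine a law to Wasserstein distance $O(1/n)$ (Kong and Valiant 2017). This gives a bracket of width $O(1/n)$ when $U$ and $\varphi$ are Lipschitz. Cristi et al. (2026) and Megow et al. (2026) study the limits of moment information in other optimization problems. Frongillo and Kash (2021) count the expectations, or other elicitable statistics, needed to determine a functional exactly. Our question is an approximate version of theirs.

The third is the theory of widths (Gluskin 1974, Kashin 1977, Höllig 1979, Garnaev and Gluskin 1984) and of deterministic linear sketches (Nelson et al. 2014). From it we take the order $n^{-3/2}$ for recovering the whole family of linear functionals $\mathbb E(X-t)_+$, together with the Kashin–Garnaev–Gluskin inequality. To our knowledge, the optimal rates for a single fixed DU have not been determined before. Table 1 summarizes them.

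| Distortion | First $n$ power moments | Best $n$ moments |
|---|---|---|
| Identity | $0$ | $0$ |
| Any other with a density of bounded variation | $\asymp 1/n$ | $\asymp n^{-3/2}$ |
| The $\alpha$-Hölder density of Example 3, $\alpha\le 1/2$ | $\asymp 1/n$ | $\asymp n^{-1-\alpha}$ |
| Power tails of index $\gamma<1$, as in Example 2 | $\ge c/n$ | $n^{-1-\gamma/2}$, up to logarithms |
| Value-at-risk | $1$ | $1/(n+1)$ |

*Table 1. Largest bracket width for $U(x)=x$ on $[0,1]$. The $O(1/n)$ bounds in the middle column follow from Kong and Valiant (2017).*

**Contributions.** There are three.

(1) *A barrier for every nonidentity distortion.* Moments that determine one such DU on $[0,1]$ must determine all expected excesses $\mathbb E(X-t)_+$ to comparable accuracy (Theorem 1). Hence no choice of moments beats $n^{-3/2}$.

(2) *A formula for the optimal rate.* An explicit modulus of $\varphi$ gives the rate, up to logarithms for Hölder distortions (Theorem 2) and up to constants for distortions with an atom (Theorem 3). The main step is a lower bound that perturbs many prescribed quantile levels at once while preserving arbitrary moments and the order of the quantiles.

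(3) *A trichotomy under a known mean and variance.* For a class of pairs $(U,\varphi)$ that contains the three main examples and the capacity model of Li et al. (2026), we find the exact order of the optimal width (Theorem 4).

Section 2 defines the problem, and Section 3 states the results. Section 4 gives a construction, examples and an application. Section 5 concludes. The proofs are in the appendices.

## 2. Problem Statement

A *distortion* is a nondecreasing, right-continuous function $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1-)=\varphi(1)=1$. Its atoms therefore lie in $(0,1)$. We use the lower quantile $F_X^{-1}(u)=\inf\{x:F_X(x)\ge u\}$ and write $\mathrm{TV}$ for total variation.

**Definition 1 (Designs and widths).** A *design* of size $n$ is a Borel map $f:\mathbb R\to\mathbb R^n$. Write $X\sim_fY$ if $f(X)$ and $f(Y)$ are integrable and have the same expectation. The *width* of $f$ on a class $\mathcal P$ is

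$$\sup\{M_{U,\varphi}(X)-M_{U,\varphi}(Y):X,Y\in\mathcal P,\ X\sim_fY\}.$$

The *optimal width* is the infimum of the width over designs of size $n$.

Thus the width is the largest distance between the worst and best cases, over all values that the moments can take.

In the *normalized problem*, $U(x)=x$ and $\mathcal P$ consists of all laws on $[0,1]$. We denote its width by $W_\varphi(f)$ and its optimal width by $\Gamma_n(\varphi)$. In this case

$$M_{\mathrm{id},\varphi}(X)=1-\Phi(F_X),\qquad \Phi(F):=\int_0^1\varphi(F(x))\,\mathrm dx .$$

More generally, let $\mathcal P$ consist of all laws on an interval on which $U$ is continuous and nondecreasing with range $[0,B]$, $B>0$. Then the optimal width is $B\,\Gamma_n(\varphi)$. Indeed, $M_{U,\varphi}(X)=B\,M_{\mathrm{id},\varphi}(U(X)/B)$, and designs transfer in both directions by composition with $U/B$ or with a nondecreasing right inverse of it.

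**Definition 2 (Modulus of a distortion).** The *increment* of $\varphi$ over $[s,s+r]$ is $\varphi(s+r)-\varphi(s)$. For a closed interval $J\subseteq[0,1]$, let $\omega(J,h)$ be the supremum of the difference between the increments over two subintervals of $J$ of a common length $r\le h$. Set $\omega(\emptyset,h)=0$, and define

$$\Omega_n(\varphi):=\sup\Big\{\sum_{j=1}^k\omega(J_j,h_j):\ k\le n,\ J_1,\dots,J_k\text{ have disjoint interiors},\ \sum_{j=1}^kh_j^2\le\frac1n\Big\}.$$

Clearly $\Omega_n\le1$. Splitting each increment into equal parts gives

$$\omega(J,Th)\le T\,\omega(J,h)\quad\text{for every integer }T\ge1.\tag{2}$$

## 3. Main Results

We first compare a DU with the family of Scarf payoffs. For variables in $[0,1]$, let

$$S(f):=\sup\{|\mathbb E(X-t)_+-\mathbb E(Y-t)_+|:\ t\in[0,1],\ X\sim_fY\}.$$

The optimal order of $S$ is classical (Gluskin 1974, Höllig 1979). We include a proof because we need a refinement of it later.

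**Proposition 1 (Classical width).** *Every design of size $n$ has $S(f)\ge\frac18n^{-3/2}$, and some design of size $n$ has $S(f)\le800\,n^{-3/2}$.*

**Theorem 1 (One distortion against all Scarf payoffs).**

*(a) For every distortion $\varphi\ne\mathrm{id}$ there is $c_\varphi>0$ such that $W_\varphi(f)\ge c_\varphi S(f)$ for every design $f$ of any size. In particular, $\Gamma_n(\varphi)\ge\frac18c_\varphi n^{-3/2}$.*

*(b) If $\varphi$ has a density $w$ of bounded variation, then $W_\varphi(f)\le(\sup|w|+\mathrm{TV}(w))\,S(f)$ for every $f$. If also $\varphi\neq\mathrm{id}$, then $\Gamma_n(\varphi)\asymp n^{-3/2}$.*

Within the class in (b), tailoring the moments to a nonidentity distortion gains only a constant factor. Power moments, however, have the wrong order.

**Corollary 1 (Power moments).** *Let $f=(x,\dots,x^n)$ and $\varphi\ne\mathrm{id}$. Then $W_\varphi(f)\ge c/n$, where $c>0$ depends only on $\varphi$. If $\varphi$ has an atom of mass $\theta$, then $W_\varphi(f)\ge\theta$ for every $n$.*

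### 3.1. Optimal widths under continuous distortions

For continuous $\varphi$ and $n\ge2$, let $\rho_n$ be the largest $\rho\le1/n$ such that every increment over an interval of length $\rho$ is at most $n^{-3}$. Put $\lambda_n=\ln(1/\rho_n)$. If $\varphi$ is Hölder continuous of any order, then $\lambda_n=O(\ln n)$.

**Theorem 2 (Rate formula).**

*(a) There is an absolute constant $C$ such that $\Gamma_n(\varphi)\le C\,\Omega_n(\varphi)/n$ for every distortion and every $n\ge 1$.*

*(b) For every continuous distortion there is $c>0$ such that*

$$\Gamma_n(\varphi)\ge\frac{c\,\Omega_n(\varphi)}{n\,\lambda_n^{3/2}\ln n}\qquad(n\ge2).$$

*In particular, for a Hölder continuous distortion, $\Gamma_n$ and $\Omega_n/n$ agree within a factor $O(\ln^{5/2}n)$.*

The modulus has a simple interpretation. A good design fixes the distribution function at about $n$ grid points and fixes its average on each cell. On cell $j$ the function then lies in a known range $J_j$, with a residual uncertainty $h_j$. Further moments force $\sum h_j^2=O(1/n)$, and only the nonlinearity of $\varphi$ on $J_j$ responds to what remains.

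Part (b) says that no design does much better. The difficulty is that a perturbation at the sensitive quantile levels must be offset elsewhere to preserve the moments, and the offsetting mass could displace those very levels. A determinant argument finds a location where almost all of this mass can be placed on one side.

### 3.2. Optimal widths under general distortion functions

**Theorem 3 (Atoms).**

*(a) Every distortion has $\Gamma_n(\varphi)\le1/(n+1)$. If $K$ of its atoms have total mass $\theta$, then $\Gamma_n(\varphi)\ge\theta/(n+K)$.*

*(b) If $\mathrm d\varphi$ has no singular continuous part, then $n\,\Gamma_n(\varphi)$ converges to the total mass of its atoms.*

We now fix a mean $\mu$ and a variance $\sigma^2>0$. Let $\Gamma_n^{\mu,\sigma}$ be the optimal width on the class $\mathcal P(\mu,\sigma^2)$ of laws on $\mathbb R$ with these moments, so that $n$ counts the additional moments.

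**Assumption 1.** $U:\mathbb R\to\mathbb R$ is nondecreasing and Lipschitz.

**Assumption 2.** $\mathrm d\varphi=w\,\mathrm du+\sum_{j=1}^K\theta_j\delta_{p_j}$, where $w$ has bounded variation, $0\le K<\infty$ and $\theta_j>0$.

By Cantelli's inequality, $F_X^{-1}(p)$ lies between

$$L_p=\mu-\sigma\sqrt{(1-p)/p}\quad\text{and}\quad R_p=\mu+\sigma\sqrt{p/(1-p)}.$$

Call a level $p\in(0,1)$ *exposed* if $D(p):=U(R_p)-U(L_p)>0$.

**Theorem 4 (Trichotomy).** *Under Assumptions 1 and 2, exactly one of the following holds. The implied constants may depend on $U,\varphi,\mu,\sigma$.*

*(a) Some atom is exposed. Then $\Gamma_n^{\mu,\sigma}\asymp1/n$, and $\Gamma_n^{\mu,\sigma}\ge\max_j\theta_jD(p_j)/(n+3)$.*

*(b) No atom is exposed, and some exposed level has no neighborhood on which $\varphi$ is affine. Then $\Gamma_n^{\mu,\sigma}\asymp n^{-3/2}$.*

*(c) $\varphi$ is affine near every exposed level. Then one additional moment gives width zero.*

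## 4. Moment construction, examples, and an application

### 4.1. Implementation via tent functions

A dyadic interval $I\subseteq[0,1]$ has *level* $l$ if its length is $2^{-l}$. Its *tent* $\Lambda_I$ vanishes outside $I$, equals $1$ at the midpoint, and falls linearly to $0$ at the endpoints. The design below combines the multilevel discretization of width theory with the polynomial codes of Kautz and Singleton (1964); see also Höllig (1979) and Nelson et al. (2014).

**Algorithm 1 (Design of size at most $n$, for $n\ge9$).**

1. Take the largest $L$ with $9\cdot2^L\le n$. Record the mean and the expectations of all tents of level below $L$.
2. For each integer $0\le i\le L/2$, choose a prime $q_i\in[2^{(L-i)/2},\,2^{1+(L-i)/2}]$. Label the intervals $I$ of level $L+i$ by distinct polynomials $P_I$ of degree at most $5$ over $\mathbb F_{q_i}$.
3. For each such $i$ and all $a,b\in\mathbb F_{q_i}$, record the expectation of $\sum_{I:\,P_I(a)=b}\Lambda_I$.

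**Remark 1 (Computational cost).** Each observation contributes to $O(\sqrt n)$ of these moments, and the design does not depend on $\varphi$. We have not optimized the constant in Proposition 1 and claim no advantage for small $n$.

### 4.2. Examples

**Example 1: Range value-at-risk and GlueVaR.** Take $U(x)=(x-a)_+$ and $w=\mathbf 1_{(\alpha,\beta]}/(\beta-\alpha)$ with $0<\alpha<\beta<1$. A level $p$ is exposed exactly when $a<R_p$. Theorem 4 gives $\Gamma_n^{\mu,\sigma}\asymp n^{-3/2}$ for $a<R_\beta$, and zero otherwise. For the reward–penalty utility $x+\kappa(x-a)_+$ with $\kappa>0$, every level is exposed. The atom of GlueVaR then forces the order $1/n$.

**Example 2: Behavioral probability weighting.** A weighting function $v$ induces the distortion $\varphi(u)=1-v(1-u)$.

**Proposition 2 (Steep tails).**

*(a) Let $0<\gamma<1$. Suppose that $\varphi$ is continuous, is $C^2$ on $(0,1)$ with $|\varphi''(u)|=O(\min(u,1-u)^{\gamma-2})$, and satisfies $\liminf_{h\downarrow0}h^{-\gamma}(\varphi(h)+1-\varphi(1-h))>0$. Then there are $c,C>0$ with*

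$$c\,n^{-1-\gamma/2}(\ln n)^{-5/2}\le\Gamma_n(\varphi)\le C\,n^{-1-\gamma/2}\qquad(n\ge2).$$

*(b) For Prelec's (1998) weighting $v(p)=\exp(-(-\ln p)^a)$ with $0<a<1$, we have $\Gamma_n(\varphi)=n^{-1-o(1)}$.*

Part (a) covers $v(p)=p^\gamma$. It also covers the weighting $p^\gamma/(p^\gamma+(1-p)^\gamma)^{1/\gamma}$ of Tversky and Kahneman (1992) whenever that function is increasing. Their estimate $\gamma=0.61$ gives the exponent $1.305$.

**Example 3: Rough bounded densities.**

**Proposition 3 (All intermediate exponents).** *If $\varphi$ has an $\alpha$-Hölder density, then $\Gamma_n(\varphi)=O(n^{-1-\min(\alpha,1/2)})$. For $0<\alpha\le1/2$, the density proportional to $\sum_I|I|^\alpha\Lambda_I$, summed over all dyadic intervals, has $\Gamma_n(\varphi)\asymp n^{-1-\alpha}$.*

By Theorem 1(a), smoothness of the density beyond the order $1/2$ brings no further gain.

### 4.3. Application: monitoring for capacity provisioning

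In the capacity model of Li et al. (2026), a tiered and capped credit is charged at finitely many percentiles of the load. At a fixed capacity, Assumptions 1 and 2 hold with $w=0$. A design corresponds to $n$ running averages kept by the platform.

**Corollary 2 (Named percentiles).** *Under Assumptions 1 and 2 with $w=0$,*

$$\frac{\max_j\theta_jD(p_j)}{n+3}\le\Gamma_n^{\mu,\sigma}\le\frac1n\Big(\sum_j\sqrt{\theta_jD(p_j)}\Big)^2 .$$

*For a single percentile $p$, the upper bound improves to $D(p)/(n+1)$. Threshold counts achieve both upper bounds.*

For instance, take $U(x)=x$, $p=0.99$ and the standard deviation $241.59$ reported in that paper, so that $D(p)\approx2428.1$. Guaranteeing a bracket of width $10$ requires at least $240$ additional moments of any kind, and $242$ threshold counts suffice.

## 5. Conclusion

The accuracy that moments can guarantee for a DU is governed by how unequal the increments of the distortion are. Our bounds concern exact moments that are chosen before their values are known. Sequentially chosen moments and sampling error are not covered. We have not determined the correct logarithmic factor in Theorem 2, and its lower bound can be weak for continuous distortions whose $\lambda_n$ grows quickly.

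## Appendix A. Proofs for Section 3

### A.1. Five elementary tools

Throughout, $F$ and $G$ are the distribution functions of $X\sim_fY$, and $\Delta=F-G$. In the normalized problem, $|\mathbb E(X-t)_+-\mathbb E(Y-t)_+|=|\int_t^1\Delta|$.

**(T1) Step laws.** Call $s\in[0,1]^N$ *admissible* if it is nondecreasing. Let $F_s$ be the distribution function on $[0,1]$ that equals $s_i$ on $[\frac{i-1}N,\frac iN)$. Then $\Phi(F_s)=\frac1N\sum\varphi(s_i)$. The expectation of $f$ under $F_s$ is $f(1)+\sum s_ia_i$, where $a_i=f(\frac{i-1}N)-f(\frac iN)$.

The space $Z=\{z\in\mathbb R^N:\sum z_ia_i=0\}$ has dimension at least $N-n$. If $z\in Z$ and $s,\ s+z,\ s',\ s'+z$ are admissible, then

$$2N\,W_\varphi(f)\ge\sum_{i=1}^N\big[\varphi(s_i+z_i)-\varphi(s_i)-\varphi(s_i'+z_i)+\varphi(s_i')\big].\tag{3}$$

**(T2) Stacking.** Given reals $z_1,\dots,z_k$, cut an interval of length $\sum|z_i|$ into consecutive pieces of lengths $|z_i|$. Let $s_i$ be the endpoint of piece $i$ for which $s_i+z_i$ is the other endpoint. Both $s$ and $s+z$ are nondecreasing and stay in the interval.

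**(T3) Vertices.** Let $E\subseteq\mathbb R^k$ be a subspace, and let $r_1,\dots,r_k>0$. An extreme point $x$ of $E\cap\prod[-r_j,r_j]$ has $|x_j|=r_j$ for at least $\dim E$ indices.

**(T4) Placement.** Suppose that $[a,a+r]$ and $[b,b+r]$ lie in $J$, and that the first increment exceeds the second by at least $d$. For $x=r$ take $(s,s')=(a,b)$, and for $x=-r$ take $(s,s')=(b+r,a+r)$. In both cases

$$\varphi(s+x)-\varphi(s)-\varphi(s'+x)+\varphi(s')\ge d.$$

For $|x|<r$, take any $s=s'$ with $s,s+x\in J$. In all cases the four arguments lie in $J$.

**(T5) Integration by parts.** If $g$ has bounded variation and $\xi$ is integrable on a possibly unbounded interval $(a,b)$, then

$$\Big|\int_a^bg\,\xi\Big|\le(\sup|g|+\mathrm{TV}(g))\sup_{a<t<b}\Big|\int_t^b\xi\Big|.$$

If $\psi$ has a density $w$ of bounded variation, then $\psi(F)-\psi(G)=g\Delta$, where $g=\int_0^1w(\tau F+(1-\tau)G)\,\mathrm d\tau$. Each mixture $\tau F+(1-\tau)G$ is monotone, so $\sup|g|\le\sup|w|$ and $\mathrm{TV}(g)\le\mathrm{TV}(w)$.

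### A.2. Proof of Proposition 1

*Lower bound.* We use Gluskin's projection argument, as presented in Nelson et al. (2014). Take $N=2n$ in (T1), and let $\Pi$ be the orthogonal projection onto $Z$. Its trace is at least $N/2$, so some $\Pi_{ii}\ge1/2$. Since $\|\Pi e_i\|_1\le\sqrt{N\Pi_{ii}}$, the vector $z=\Pi e_i/\|\Pi e_i\|_1$ has $z_i\ge1/(2\sqrt n)$.

Stack $z$ in $[0,1]$ by (T2). The integral of $F_{s+z}-F_s$ over cell $i$ is $z_i/N\ge\frac14n^{-3/2}$, and it is at most $2S(f)$.

*Tent expansion.* Suppose that $\mathbb EX=\mathbb EY$, and put $\pi=\max\{\mathbb P(0<X<1),\mathbb P(0<Y<1)\}$. Let $v_I=\mathbb E\Lambda_I(X)-\mathbb E\Lambda_I(Y)$, and let $v^l$ be the vector of these numbers at level $l$. Then $\|v^l\|_1\le2\pi$ and $\|v^l\|_\infty\le\pi$.

Since $v_I=-\int\Lambda_I'\Delta$ and $\int_0^1\Delta=0$, the Haar expansion of $\Delta$ is $-\frac14\sum_I|I|v_I\Lambda_I'$. Therefore

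$$\int_0^t\Delta=-\frac14\sum_I|I|\,v_I\Lambda_I(t),\qquad\|\Delta\|_2^2=\frac14\sum_{l\ge0}2^{-l}\|v^l\|_2^2.\tag{4}$$

*Upper bound.* For $n<9$, use $S\le1$. Otherwise apply Algorithm 1. The primes exist by Bertrand's postulate, and there are enough labels because $q_i^6\ge2^{3(L-i)}\ge2^{L+i}$. The size of the design is at most $2^L+\sum q_i^2\le9\cdot2^L$.

Fix $I$ of level $L+i$, where $0\le i\le L/2$, and add the $q_i$ moment equations with $b=P_I(a)$. The coefficient of $v_I$ is $q_i$. Every other coefficient lies in $[0,5]$, because distinct labels agree at no more than five points. Hence $|v_I|\le10\pi/q_i$. Since $2^L>n/18$, (4) gives

$$\sup_t\Big|\int_t^1\Delta\Big|\le\frac\pi4\Big(\sum_{0\le i\le L/2}\frac{10\cdot2^{-L-i}}{q_i}+\sum_{i>L/2}2^{-L-i}\Big)\le10\pi\,2^{-3L/2}\le800\,\pi\,n^{-3/2}.\tag{5}$$

As $\pi\le1$, the proof is complete. ∎

### A.3. Proofs of Theorem 1 and Corollary 1

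Part (b) follows from (T5), Proposition 1 and part (a).

For (a), note that $\varphi$ is not affine on $(0,1)$, so its distributional second derivative is nonzero. Hence there is a smooth $\kappa$, compactly supported in $(0,1)$, with $\int\kappa=0$ and $\int\varphi\kappa'=-1$. The function $\psi(u)=\int\varphi(u+c)\kappa(c)\,\mathrm dc$ is smooth near $0$, and $\psi'(0)=1$. Fix $\varepsilon>0$ such that $\kappa$ is supported in $(0,1-\varepsilon)$ and $\psi'\ge1/2$ on $[0,\varepsilon]$. These choices depend only on $\varphi$.

Let $t\in[0,1]$ and $0\le c\le1-\varepsilon$. Multiply each of the laws of $X$ and $Y$ by $\varepsilon$ and add $c\,\delta_t+(1-\varepsilon-c)\delta_1$. The resulting laws have equal $f$-moments, so

$$\Big|\int_0^t[\varphi(\varepsilon F)-\varphi(\varepsilon G)]+\int_t^1[\varphi(\varepsilon F+c)-\varphi(\varepsilon G+c)]\Big|\le W_\varphi(f).$$

Integrate the expression inside the bars against $\kappa(c)\,\mathrm dc$. The first term vanishes, and we obtain

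$$\varepsilon\Big|\int_t^1g\Delta\Big|\le\|\kappa\|_1W_\varphi(f)\quad\text{for all }t,\qquad g:=\int_0^1\psi'\big(\varepsilon\tau F+\varepsilon(1-\tau)G\big)\,\mathrm d\tau .$$

Here $0<1/g\le2$ and $\mathrm{TV}(1/g)\le4\,\mathrm{TV}(\psi'|_{[0,\varepsilon]})$. Apply (T5) on $(t,1)$ to the product of $1/g$ and $g\Delta$. This bounds $|\int_t^1\Delta|$ by a multiple of $W_\varphi(f)$ that depends only on $\varphi$. ∎

For Corollary 1, we use Bernstein's (1914) theorem that the uniform distance on $[-1,1]$ from $|x|$ to the polynomials of degree at most $n$ is at least $c/n$. By the Hahn–Banach and Riesz theorems, some signed measure of norm one on $[0,1]$ annihilates these polynomials and integrates $(x-\frac12)_+$ to at least $c'/n$. Its positive and negative parts, doubled, are laws with equal moments. Thus $S(f)\ge2c'/n$, and Theorem 1(a) applies.

Now let $\varphi$ have an atom of mass $\theta$ at $p$, and let $0<\varepsilon<1$. Let $F$ spread mass $p$ equally over $n+1$ points of $[0,\varepsilon]$ and put mass $1-p$ at $1$. The divided difference on these $n+2$ points annihilates polynomials of degree at most $n$ and has a nonzero weight at $1$. Adding a small multiple of it, with the appropriate sign, gives a law $G$ with the same moments and $G<p=F$ on $[\varepsilon,1)$. Thus $\Phi(F)-\Phi(G)\ge(1-\varepsilon)\theta-\varepsilon$. Let $\varepsilon\downarrow0$. ∎

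### A.4. Proof of Theorem 2(a)

**Lemma A.1.** *If $A$ and $A'$ are random variables in $J$ with $\mathbb EA=\mathbb EA'$ and $\mathbb E|A-A'|\le h$, then $|\mathbb E\varphi(A)-\mathbb E\varphi(A')|\le4\,\omega(J,h)$.*

*Proof.* Put $\omega=\omega(J,h)$ and $r=\min(h,|J|)$. The case $r=0$ is trivial. Subtract a linear function from $\varphi$ to obtain a function $\psi$ whose increment over some subinterval of $J$ of length $r$ is zero. Then $|\psi(s+r)-\psi(s)|\le\omega$ whenever $[s,s+r]\subseteq J$.

We next use Whitney's (1957) argument. On such a subinterval, let $e$ be $\psi$ minus its chord. For $x$ in the left half, $|e(s)-2e(x)+e(2x-s)|\le\omega$ and $e(s)=0$. The right half is symmetric. Hence $2\sup|e|\le\sup|e|+\omega$, so $\sup|e|\le\omega$. Thus $\psi$ oscillates by at most $3\omega$ on the subinterval.

Moving in steps of length $r$ now gives $|\psi(x)-\psi(y)|\le(|x-y|/r+3)\,\omega$ on $J$. Take expectations and use $\mathbb E|A-A'|\le r$. The linear part contributes nothing because the means agree. ∎

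We use the following theorem of Kashin, Garnaev and Gluskin (Foucart et al. 2010, Theorem 1.1). There is an absolute constant $C$ such that, for $1\le k<N$, some $k\times N$ matrix has

$$\|v\|_2^2\le C\,\frac{1+\ln(N/k)}k\,\|v\|_1^2\quad\text{for all }v\text{ in its kernel}.$$

For $n\ge6$, choose $m=2^L$ with $n/12<m\le n/6$. The design consists of:

- the mean and all tents of level at most $L$;
- the indicators $\mathbf 1\{x\le j/m\}$ for $1\le j<m$;
- for $1\le i\le2L$, the $\lfloor m2^{-i/2}\rfloor$ combinations of the tents of level $L+i$ given by such a matrix.

Its size is at most $6m$. For every $i\ge1$ we have $\|v^{L+i}\|_2^2\le C'(1+i)2^{i/2}/m$, where the case $i>2L$ follows from $\|v^{L+i}\|_1\le2$. By (4), $\|\Delta\|_2^2\le C''/m^2$.

Put $u_0=0$, $u_m=1$ and $u_j=F(j/m)=G(j/m)$ for $0<j<m$. On the cell $[\frac{j-1}m,\frac jm)$, both $F$ and $G$ take values in $J_j=[u_{j-1},u_j]$. By (4), they have the same average there. Let $h_j$ be the average of $|\Delta|$ on this cell. Then $\sum h_j^2\le m\|\Delta\|_2^2\le T^2/n$ for an absolute integer $T$.

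Apply Lemma A.1 to the values of $F$ and $G$ at a uniform point of each cell. With (2), this gives

$$|\Phi(F)-\Phi(G)|\le\frac4m\sum_{j=1}^m\omega(J_j,h_j)\le\frac{48T}n\,\Omega_n .$$

For $n<6$, record only the mean and apply the lemma with $J=[0,1]$ and $h=1$. ∎

### A.5. Proof of Theorem 2(b)

If $\varphi=\mathrm{id}$, then $\Omega_n=0$. Otherwise $\omega([0,1],1)>0$, and (2) gives $\Omega_n\ge cn^{-1/2}$. In this proof, $c$ denotes positive constants that depend only on $\varphi$.

Write $\rho=\rho_n$ and $\lambda=\lambda_n$. Since $\Omega_n\le1$, Theorem 1(a) already gives the claim when $n$ is bounded or $\lambda>n$. We therefore assume that $n$ is large and $1\le\lambda\le n$. Put $T=\lceil14\sqrt\lambda\rceil$, so that $\Omega_n/T\ge c/n$.

*Step 1: selecting quantile ranges.* Choose a family as in Definition 2 with $\sum\omega(J_j,h_j)\ge\Omega_n/2$. For $h\le1/2$,

$$\omega(J,h)\le\omega(J\cap[0,\tfrac34],h)+\omega(J\cap[\tfrac14,1],h).$$

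This is clear if $J$ lies in one of the two parts. Otherwise $J\supseteq[\frac14,\frac34]$, each subinterval of length $r\le h$ lies in one part, and $[\frac14,\frac14+r]$ lies in both.

Replacing $\varphi(u)$ by $1-\varphi(1-u)$ corresponds to replacing $X$ by $1-X$. It preserves $\Gamma_n$, $\Omega_n$ and $\rho$. We may thus assume that all $J_j\subseteq[0,\frac34]$ and $\sum\omega(J_j,h_j)\ge\Omega_n/4$.

Let $J_j^-$ be $J_j$ with length $\rho$ removed from each end. Then $\omega(J_j^-,h)\ge\omega(J_j,h)-4n^{-3}$. Indeed, increments over length at most $2\rho$ are at most $2n^{-3}$, and trimming a longer subinterval by $\rho$ at both ends changes its increment by at most $2n^{-3}$. With (2),

$$\sum_j\omega(J_j^-,h_j/T)\ge\frac{\Omega_n}{4T}-\frac4{n^2}\ge\frac{\Omega_n}{8T}.$$

Because $\sum_{k\le n}1/k\le1+\ln n$, there is $k\le n$ such that $k$ of these terms are at least $2d$, where

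$$kd=\frac{\Omega_n}{16\,T(1+\ln n)}\ge\frac c{n\ln n}.\tag{6}$$

Keep these $k$ intervals and number them from left to right. Each $J_j^-$ contains two subintervals of a common length $r_j>0$ whose increments differ by at least $d$. Moreover, $\sum r_j^2\le1/(nT^2)$.

*Step 2: selecting a location.* Fix any design $f$ of size $n$. Put $m=\lceil10n\lambda/k\rceil$ and $N=km\le11n\lambda$. Divide the vectors $a_1,\dots,a_N$ of (T1) into $m$ consecutive blocks of size $k$. On their span, define the positive definite operators

$$Q_b=\rho^2\sum_{i\le bk}a_ia_i^\top+\sum_{i>bk}a_ia_i^\top,\qquad b=0,\dots,m.$$

We track their determinants, a device familiar from online row sampling (Cohen et al. 2016). Since $Q_m=\rho^2Q_0$, we have $\det Q_0/\det Q_m\le e^{2\lambda n}$. Hence some $b\ge1$ has $\det Q_{b-1}/\det Q_b\le e^{2\lambda n/m}\le e^{k/5}$. Let $V$ be the matrix whose columns form block $b$. Then $Q_{b-1}=Q_b+(1-\rho^2)VV^\top$, so

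$$\det\big(I_k+(1-\rho^2)V^\top Q_b^{-1}V\big)\le e^{k/5}.$$

Each eigenvalue of $V^\top Q_b^{-1}V$ above $1$ contributes a factor of at least $3/2$, and the others contribute at least $1$. As $\ln(3/2)>2/5$, at most $k/2$ eigenvalues exceed $1$. Apply (T3) to the span of the remaining eigenvectors. We obtain $x\in\mathbb R^k$ with $|x_j|\le r_j$ for all $j$, with equality for at least $k/2$ indices, and with

$$x^\top V^\top Q_b^{-1}Vx\le\|x\|_2^2\le1/(nT^2).$$

*Step 3: restoring the moments.* Let $\nu_i=\rho^2$ for $i\le bk$ and $\nu_i=1$ otherwise. Set $y_i=-\nu_i\,a_i^\top Q_b^{-1}Vx$. Then

$$\sum_iy_ia_i=-Vx,\qquad\sum_iy_i^2/\nu_i=x^\top V^\top Q_b^{-1}Vx .$$

Since $\sqrt{N/(nT^2)}\le\sqrt{11}/14<1/4$, the Cauchy–Schwarz inequality gives

$$\sum_{i\le bk}|y_i|\le\rho/4,\qquad\sum_{i>bk}|y_i|\le1/4 .$$

Let $z$ be $y$ with $x$ added on block $b$. Then $z\in Z$.

*Step 4: constructing four laws.* By (T2), stack the coordinates of $z$ before block $b$ in $[0,\rho/4]$, and those after it in $[\frac34,1]$. Take $s_i=s_i'$ at all these coordinates. At position $j$ of block $b$, choose $s_i$ and $s_i'$ by (T4), applied to $J_j^-$ and $x_j$.

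At that position, $|z_i-x_j|\le\rho/4$. Thus $s_i,\ s_i',\ s_i+z_i,\ s_i'+z_i$ all lie in $J_j\cap[\frac34\rho,\frac34]$, and the four vectors in (3) are admissible.

In (3), every term with $s_i=s_i'$ vanishes. There remain between $k/2$ and $k$ terms, each at least $d-2n^{-3}$. By (6), for large $n$,

$$2N\,W_\varphi(f)\ge kd/2-2n^{-2}\ge kd/4 .$$

Substituting (6) and $N\le11n\lambda$ gives $W_\varphi(f)\ge c\,\Omega_n/(n\lambda^{3/2}\ln n)$. ∎

### A.6. Proof of Theorem 3

Record $\mathbf 1\{x\le j/(n+1)\}$ for $1\le j\le n$. On each cell, $F$ and $G$ lie in a common interval, and these intervals have disjoint interiors. Thus every $\psi$ of bounded variation satisfies

$$\Big|\int_0^1[\psi(F)-\psi(G)]\Big|\le\frac{\mathrm{TV}(\psi)}{n+1}.\tag{7}$$

Taking $\psi=\varphi$ gives the upper bound in (a).

For the lower bound, let the atoms be $p_1<\dots<p_K$, and take $N=n+K$ in (T1). Since $\dim Z\ge K$, the projection of $Z$ onto some $K$ coordinates $i_1<\dots<i_K$ is surjective. Choose $z\in Z$ equal to $-1$ on them. Choose a strictly increasing $s\in(0,1)^N$ with $s_{i_j}=p_j$ whose other entries are continuity points of $\varphi$. For small $\varepsilon>0$, the vector $s+\varepsilon z$ is admissible. As $\varepsilon\downarrow0$, we have $\Phi(F_s)-\Phi(F_{s+\varepsilon z})\to\theta/N$.

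For (b), let $\theta^*$ be the total atomic mass. Part (a) gives $\liminf n\Gamma_n\ge\theta^*$. Approximate the density of the absolutely continuous part within $\varepsilon$ in $L^1$ by a step function. This writes $\varphi=\psi_0+\psi_1$, where $\psi_0$ has a density of bounded variation and $\mathrm{TV}(\psi_1)\le\theta^*+\varepsilon$. Spend $\lceil n^{3/4}\rceil$ moments on Proposition 1 and the rest on indicators. By (T5) and (7), the width is at most $O(n^{-9/8})+(\theta^*+\varepsilon+o(1))/n$. Let $\varepsilon\downarrow0$. ∎

### A.7. Proof of Theorem 4

By Fubini's theorem,

$$M_{U,\varphi}(X)-M_{U,\varphi}(Y)=\int_{\mathbb R}[\varphi(G)-\varphi(F)]\,\mathrm dU.\tag{8}$$

*Lower bounds.* Let $p$ be an exposed level near which $\varphi$ is not affine. Choose $[a,b]\subset(L_p,R_p)$ with $U(b)>U(a)$. Let $\varepsilon>0$ be small, with neither of $p\pm\varepsilon$ an atom. For a law $P$ on $[a,b]$, put

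$$\widehat P=(p-\varepsilon)\delta_{x_-}+2\varepsilon P+(1-p-\varepsilon)\delta_{x_+},$$

where $x_-<x_+$ are chosen to give mean $\mu$ and variance $\sigma^2$. For small $\varepsilon$ these points exist and depend only on the first two moments of $P$. As $\varepsilon\downarrow0$, they converge to $L_p$ and $R_p$ uniformly in $P$. Fix $\varepsilon$ so small that $x_-<a$ and $x_+>b$ for all $P$.

Let $\zeta=\varphi(p+\varepsilon)-\varphi(p-\varepsilon)>0$, and define the nonidentity distortion

$$\widetilde\varphi(u)=\big[\varphi(p-\varepsilon+2\varepsilon u)-\varphi(p-\varepsilon)\big]/\zeta .$$

If $P$ and $P'$ agree on the $n+2$ moments $(f,x,x^2)$, then $\widehat P$ and $\widehat P'$ agree on $f$, and their distribution functions coincide outside $[a,b]$. By (8), their DU values differ by $\zeta$ times the difference of $M_{U,\widetilde\varphi}$ at $P$ and $P'$. The reduction in Section 2 gives

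$$\Gamma_n^{\mu,\sigma}\ge\zeta\,(U(b)-U(a))\,\Gamma_{n+2}(\widetilde\varphi).$$

Theorem 1(a) now gives the lower bound in (b). If $p=p_j$, then $\widetilde\varphi$ has an atom of mass $\theta_j/\zeta$, and Theorem 3(a) gives the bound $\theta_j(U(b)-U(a))/(n+3)$. Letting $a\downarrow L_p$ and $b\uparrow R_p$ gives the lower bound in (a).

*Upper bound for the atoms.* An unexposed atom contributes a constant to the DU. For an exposed atom $p_j$, choose $k_j$ thresholds that cut $[L_{p_j},R_{p_j}]$ into pieces with equal increments of $U$, and record the distribution function at them. Since $F^{-1}(p)\le x$ exactly when $F(x)\ge p$, the $p_j$-quantiles of $X$ and $Y$ lie in the same piece. This atom therefore contributes at most

$$\theta_jD(p_j)/(k_j+1)\tag{9}$$

to the width. Take $k_j=\lfloor n/(2K)\rfloor$, which uses at most $n/2$ moments.

*Upper bound for the density.* Let $\ell>0$ be a Lipschitz constant of $U$. Put $X'=(U(X)-U(\mu))/(\ell\sigma)$, and define $Y'$ likewise. Both have second moment at most $1$. Let $\Delta'=F_{X'}-F_{Y'}$.

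Cover $\mathbb R$ by $I_0=[-1,1]$ and $I_{\pm j}=\pm[2^{j-1},2^j]$ for $j\ge1$. Put $n_j=\lfloor n2^{-|j|/3}/18\rfloor$, so that $\sum_{j\in\mathbb Z}n_j\le n/2$. Whenever $n_j\ge9$, apply Algorithm 1 with size $n_j$ to the transformed variable, clipped to $I_j$ and rescaled to $[0,1]$.

By Chebyshev's inequality, each of $X'$ and $Y'$ lies in $I_j$ with probability at most $4^{1-|j|}$, and $|\Delta'|\le4^{1-|j|}$ on $I_j$. Use (5) when $n_j\ge9$ and this pointwise bound otherwise. For every subinterval $I\subseteq I_j$, we get

$$\Big|\int_I\Delta'\Big|\le C\,2^{-|j|}(1+n_j)^{-3/2}\le C'\,2^{-|j|/2}n^{-3/2}.$$

Summing over $j$ gives $\sup_t|\int_t^\infty\Delta'|=O(n^{-3/2})$. Let $\psi(u)=\int_0^uw$. The density contributes $\ell\sigma\int[\psi(F_{Y'})-\psi(F_{X'})]$ to (8), which is $O(n^{-3/2})$ by (T5). This completes (a) and (b).

*Case (c).* No atom is exposed, so we may replace $\varphi$ by $\psi$ in (8). Let $x$ lie in the support of $\mathrm dU$. Every level in the open interval $\{p:L_p<x<R_p\}$ is exposed, so $\psi$ is affine on the closure of this interval. By Cantelli's inequality, the closure contains $F(x)$ and $G(x)$.

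The interval has left endpoint $0$ if $x<\mu$ and right endpoint $1$ if $x\ge\mu$. Hence the slope is a constant $\beta_-$ in the first case and a constant $\beta_+$ in the second. Thus (8) equals $\mathbb Ef(X)-\mathbb Ef(Y)$ for the single function

$$f=\beta_-\min(U-U(\mu),0)+\beta_+\max(U-U(\mu),0).\qquad∎$$

## Appendix B. Proofs for Section 4

**Proof of Proposition 2.** Put $\tau=n^{-1/2}$. It suffices to consider large $n$.

(a) We have $\varphi'(u)=O(\min(u,1-u)^{\gamma-1})$, so $\varphi$ is Hölder continuous. Let $w_0=\varphi'\mathbf 1_{[\tau,1-\tau]}$. Then $\omega(J,h)\le\int_J|\varphi'-w_0|+h\,\mathrm{TV}(w_0|_J)$, and so

$$\Omega_n\le\|\varphi'-w_0\|_1+\tau\,\mathrm{TV}(w_0)=O(\tau^\gamma).$$

Conversely, one of the increments over $[0,\tau]$ and $[1-\tau,1]$ is at least $c\tau^\gamma$, whereas the increment over $[\frac12,\frac12+\tau]$ is $O(\tau)$. Thus $\Omega_n\asymp n^{-\gamma/2}$, and Theorem 2 applies.

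(b) The same comparison gives $\Omega_n\ge v(\tau)-O(\tau)=n^{-o(1)}$. The function $v$ is $a$-Hölder on $[\frac12,1]$ and has $v'(p)=O(1/p)$ on $(0,\frac12]$. Its increments over length $\rho$ are therefore at most $v(2\sqrt\rho)+O(\sqrt\rho+\rho^a)$, which gives $\lambda_n=O((\ln n)^{1/a})$. Apply Theorems 2(b) and 3(a). ∎

**Proof of Proposition 3.** An $\alpha$-Hölder density gives $\omega(J,h)\le Ch|J|^\alpha$. By the Cauchy–Schwarz inequality,

$$\Omega_n\le Cn^{-1/2}\sup\Big(\sum_j|J_j|^{2\alpha}\Big)^{1/2}\le Cn^{-\min(\alpha,1/2)}.$$

Theorem 2(a) gives the upper bound. The density $w=c_\alpha\sum_I|I|^\alpha\Lambda_I$ is $\alpha$-Hölder, because

$$|w(u)-w(u')|\le c_\alpha\sum_{l\ge0}2^{-l\alpha}\min(1,2^{l+1}|u-u'|).$$

For the lower bound, take $N=2^l\in[2n,4n)$. Let $J$ be a dyadic interval of level $l$, and let $e_1,\dots,e_4$ be the integrals of $w$ over its quarters. Coarser tents are affine on $J$, and each finer level contributes equally to the four quarters. Only $\Lambda_J$ therefore affects the combination

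$$-e_1+e_2+e_3-e_4=c_\alpha N^{-1-\alpha}/4 .$$

So two increments of length $r=1/(4N)$ in $J$ differ by at least $d=c_\alpha N^{-1-\alpha}/8$.

For any design of size $n$, (T3) gives $z\in Z$ with $|z_i|\le r$ for all $i$, with equality for at least $N/2$ indices. Apply (T4) to $z_i$ in the $i$th interval of level $l$. The four resulting vectors are admissible, and (3) gives $W_\varphi(f)\ge d/4$. ∎

**Proof of Corollary 2.** If every $D(p_j)$ is zero, the DU is constant on $\mathcal P(\mu,\sigma^2)$. Otherwise the lower bound is Theorem 4(a). For the upper bounds, sum (9) with

$$k_j=\Big\lfloor n\sqrt{\theta_jD(p_j)}\Big/\sum_i\sqrt{\theta_iD(p_i)}\Big\rfloor ,$$

which equals $n$ for a single percentile. ∎
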